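# Inductive Selective Sampling on Graphs with Instance-Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective sampling on graphs has been studied transductively: the learner is given the whole graph before the first round. Gu, Aggarwal, Liu and Han left open the inductive case, in which the graph is revealed as it grows. We present a polynomial-time algorithm, Inductive Selective Sampling (ISS), that is optimal up to polylogarithmic factors on *every* growing weighted graph, in every arrival order.

The comparison is with any learner whose errors, at every round, are at most a given multiple of the current cut size or Laplacian energy. That learner may know the future of the graph, query any node at any time, and use unlimited computation. ISS matches its error bound up to a polylogarithmic factor and uses $O(\log^2 N)$ times as many labels, where $N$ bounds the numbers of nodes and rounds. The result covers noisy labels and all $p$-energies. Under random arrivals, the label complexity is bounded by the number of small Laplacian eigenvalues, with no low-rank assumption on the target. We also show that a nearly logarithmic loss is unavoidable, and that the loss becomes polynomial if the competitor's bound may contain an additive constant.

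**Keywords:** Selective sampling on graphs, Inductive learning, Instance optimality, Regret bound, Label complexity

## 1. INTRODUCTION

A selective sampler predicts the labels of a sequence of examples and decides, one example at a time, which labels to buy. Gu et al. [10] brought this protocol to node classification. Their algorithm, SSLGC, embeds the nodes with $d$ eigenvectors of the graph Laplacian and queries a node when a ridge estimate is uncertain about it. They closed by proposing the inductive version of the problem as future work.

Citation networks, social networks and similarity graphs are built up over time, and the graph on which a label will later be useful does not exist when that label is offered. This changes the problem. A new edge changes the embedding of every old node. A community may be nearly isolated for a while and then be absorbed, leaving no trace in the final spectrum. A label that was declined cannot be bought later.

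How many labels does a given growing graph require, and can a learner achieve this number without seeing the future? We answer both questions up to polylogarithmic factors, for error bounds proportional to the cut size or the energy of the target. Our algorithm does not use an embedding. It maintains a length for each edge, predicts from nearby labels, and lengthens the edges on which it has relied too often. If it buys many labels, then its final lengths certify that every other learner must buy almost as many.

We make three contributions:

1. We present ISS and prove that its label complexity is within $O(\log^2N)$ of that of the best clairvoyant learner on every growing graph, at a polylogarithmic cost in the error bound (Theorems 3 and 7). This is the main result.
2. We bound the label complexity under random arrivals by the number of small eigenvalues of the graphs seen along the way (Theorem 9).
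3. We identify the limits of such a comparison (Theorems 10 and 11).

Section 2 reviews earlier work. Section 3 presents the algorithm and its error bound, and Section 4 proves instance optimality. Section 5 treats the spectrum, Section 6 gives the lower bounds, and Section 7 concludes.

### 1.1 Notation

We fix $p\ge1$, and constants in $O(\cdot)$ may depend on $p$. The learner knows a bound $N\ge4$ on the numbers of nodes and rounds. We put $\Lambda=\lceil\log_2N\rceil+1$. For numbers $\pi_s$ and a set $B$, we write $\pi(B)=\sum_{s\in B}\pi_s$. We use $\mathrm{sign}(0)=1$ and $0/0=0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

## 2. RELATED WORK

### 2.1 Online Learning

Mistake bounds in terms of cut size go back to Herbster et al. [14]. Later algorithms use $p$-seminorms [13], random spanning trees [6] and local approximations of graph kernels [26]. Unknown or evolving graphs are considered in [4, 20, 23]. In these works the learner does not choose which labels to skip.

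### 2.2 Active Learning

Choosing labels in a known, fixed graph is studied in [11]. Cesa-Bianchi et al. [5] obtained near-optimal query sets on trees, and John et al. [15] recently gave an approximation algorithm for general graphs. These algorithms are offline and may select any node. We grant both advantages to the competitor and neither to our algorithm. Our notion of instance optimality follows Fagin et al. [8].

### 2.3 Selective Sampling

Our noise model is that of [3, 7, 10]. SSLGC and its successors [24, 25] compute their features from the whole graph. General theories of selective sampling [12, 21] work with a function class that is fixed in advance, whereas here the class of smooth functions is revealed along with the graph. We know of no earlier selective sampler whose label complexity is near-optimal on each growing graph.

Several of our tools come from other areas. Querying with a probability that grows with distance follows Meyerson's rule for online facility location [19]. Lengthening loaded edges is standard in routing [1, 9]. Lemma 1 is a weighted canonical-path inequality in the style of Kahale [16], and Lemma 6 adapts ball growing [2, 18]. Our contribution is to combine these so that the lengths yield a lower bound for all learners. Balls are grown backward in time, which handles the changing graph.

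## 3. INDUCTIVE SELECTIVE SAMPLING

### 3.1 Problem Definition

A *growing graph* $\mathcal G$ is a sequence $G_1\subseteq\dots\subseteq G_T$ of undirected multigraphs with positive edge weights $w_e$, together with a node $v_t$ of $G_t$ for each $t$. A node may be presented many times or never. Let $V$ be the node set of $G_T$. The transductive setting is the case $G_1=G_T$.

The target is a function $f:V\to[-1,1]$. Each label drawn at a node $v$ is an independent $\pm1$ variable with mean $f(v)$. Both $\mathcal G$ and $f$ are arbitrary, but fixed before the first round. The *energy* of $f$ at time $t$ is

$$\mathcal E_t(f)=\sum_{e=\{u,v\}\in G_t}w_e|f(u)-f(v)|^p .$$

For $p=2$ this is $f^\top\mathbf L_tf$, where $\mathbf L_t$ is the Laplacian of $G_t$. For $p=1$ and $\pm1$-valued $f$ it is $2\Phi_t(f)$, where $\Phi_t$ is the cut size.

In round $t$, an *inductive* learner sees $G_t$ and $v_t$, predicts $\hat y_t\in\{\pm1\}$, and may then query the label $y_t$ of $v_t$. A *clairvoyant* learner knows $\mathcal G$ from the start. It may query any node of $V$, at any time and as often as it wishes.

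Fix a margin $\epsilon\in(0,1]$. Round $t$ is an *error* if $\hat y_tf(v_t)\le-\epsilon$ and $v_t$ is not queried in that round. Let $M_t$ be the number of errors in the first $t$ rounds. Any other disagreement with the Bayes classifier either has margin below $\epsilon$ or is counted as a query.

A learner is *$\mu$-reliable* on $\mathcal G$ if, for every $f$ and every $t$,

$$\Pr\big(M_t\le\mu\,\epsilon^{-p}\,\mathcal E_t(f)\big)\ge 7/8. \tag{1}$$

The *label complexity* of a learner is its expected number of queries, maximized over $f$. Let $Q^*(\mathcal G,\mu)$ be the infimum of the label complexity over all $\mu$-reliable clairvoyant learners.

Requiring (1) at every $t$ does not restrict inductive learners. Each prefix of $\mathcal G$ is itself a growing graph, so an inductive learner that meets the bound at the end of every growing graph meets it at every round.

The *noise-free case* means $p=\epsilon=1$, with $f$ restricted to be $\pm1$-valued in all these definitions. There (1) says that the mistakes on unqueried nodes number at most $2\mu\Phi_t(f)$.

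### 3.2 Algorithm

Let $\pi_s$ be the probability of a query in round $s$, and let $Z_s$ indicate that query. We view $\pi_s$ as mass placed at $v_s$. In round $t$, ISS finds the smallest ball around $v_t$ that holds mass $\kappa$, and sends one unit of flow from $v_t$ to that mass. The flow loads the edges that it crosses. When an edge is full, its length doubles and the remaining flow is sent afresh. The last radius determines $\pi_t$. The parameters are

$$\kappa=32\Lambda/\epsilon^2,\qquad \nu=64\Lambda(16\Lambda)^p\mu,\qquad \ell_0=2^{-2\Lambda}.$$

**Algorithm 1** Inductive Selective Sampling (ISS)

**Input:** $\mu>0$, $\epsilon$, $p$, $N$. In each round $t$:

1. Give each new edge length $\ell_e=\ell_0$ and load $x_e=0$. Set $z=1$, and set $a_{ts}=0$ for $s<t$.
2. While $z>0$:
   - (a) Let $B(r)$ be the set of rounds $s<t$ such that $v_s$ is within distance $r$ of $v_t$ in $(G_t,\ell)$. Let $\rho$ be the least $r\in[0,1)$ with $\pi(B(r))\ge\kappa$. If there is none, set $\rho=1$ and leave the loop.
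   - (b) For $s\in B(\rho)$, let $\beta_s=\pi_s/\pi(B(\rho))$, and let $\gamma_s$ be the path to $v_s$ in a shortest-path tree rooted at $v_t$. Put $c_e=\sum_{s:\,e\in\gamma_s}\beta_s(\rho/\ell_e)^{p-1}$.
   - (c) Take the largest $\theta\le z$ such that $x_e+\theta c_e\le\nu w_e$ for all $e$. Add $\theta c_e$ to each $x_e$, add $\theta\beta_s$ to $a_{ts}$ for $s\in B(\rho)$, and subtract $\theta$ from $z$.
   - (d) For each $e$ with $x_e=\nu w_e$, double $\ell_e$ and reset $x_e$ to $0$.
3. Set $\rho_t=\rho$ and $\pi_t=\rho_t^p$.
4. Predict $\hat y_t=\mathrm{sign}(\hat\Delta_t)$, where $\hat\Delta_t=\sum_{s<t}a_{ts}Z_sy_s/\pi_s$.
5. Query $y_t$ with probability $\pi_t$, using an independent coin.

The numbers $\pi_t$ and $a_{ts}$ are deterministic and do not depend on the labels. The label complexity of ISS is therefore

$$P=\sum_{t=1}^T\pi_t .$$

The same queries serve all classes in a one-versus-rest scheme.

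An edge receives load only while $\ell_e\le\rho<1$, so it is used at no more than $2\Lambda$ different lengths. Every iteration of the loop either ends the round or doubles a length. With $m$ edges in $G_T$, there are at most $T+2\Lambda m$ iterations, each taking time $O((m+N)\log N)$. Within a round, $\rho$ never decreases.

### 3.3 Theoretical Analysis

Two lemmas control the bias and the noise of $\hat\Delta_t$.

**Lemma 1** *For every $f$ and $t$,*

$$\sum_{\tau\le t}\sum_{s<\tau}a_{\tau s}|f(v_\tau)-f(v_s)|^p\le2\Lambda\nu\,\mathcal E_t(f).$$

*Proof.* Write $|\nabla_ef|$ for the absolute difference of $f$ across $e$. In an iteration of round $\tau$, the path $\gamma_s$ has length at most $\rho$. Hölder's inequality gives

$$|f(v_\tau)-f(v_s)|^p\le\Big(\sum_{e\in\gamma_s}\ell_e\Big)^{p-1}\sum_{e\in\gamma_s}\frac{|\nabla_ef|^p}{\ell_e^{p-1}}\le\sum_{e\in\gamma_s}\Big(\frac{\rho}{\ell_e}\Big)^{p-1}|\nabla_ef|^p .$$

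The iteration thus adds at most $\sum_e\theta c_e|\nabla_ef|^p$ to the left side of the lemma. Up to round $t$, only edges of $G_t$ are used. Each receives load at most $\nu w_e$ at each of at most $2\Lambda$ lengths. □

**Lemma 2** *With probability at least $1-N^{-2}$, every round with $\pi_t<1$ satisfies $|\hat\Delta_t-\sum_sa_{ts}f(v_s)|\le\epsilon/2$.*

*Proof.* In such a round $\sum_sa_{ts}=1$. Every ball used has mass at least $\kappa$, so $a_{ts}/\pi_s\le1/\kappa$. The terms of $\hat\Delta_t$ are independent, have means $a_{ts}f(v_s)$, and lie within $2/\kappa$ of their means. Their variances sum to at most $\sum_sa_{ts}^2/\pi_s\le1/\kappa$. By Bernstein's inequality, a deviation above $\epsilon/2$ has probability at most $2\exp(-3\kappa\epsilon^2/32)=2e^{-3\Lambda}\le N^{-3}$. A union bound over the rounds finishes the proof. □

Following [3, 10], let $T_\epsilon=|\{t:|f(v_t)|<\epsilon\}|$. The regret $R_T$ is the expected number of mistakes in excess of those of the Bayes classifier.

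**Theorem 3** *(Error and Regret Bound) Let $\alpha=128\Lambda^2(32\Lambda)^p=O(\log^{p+2}N)$. For every $\mathcal G$ and $f$, with probability at least $1-N^{-2}$, ISS satisfies*

$$M_t\le\alpha\mu\,\epsilon^{-p}\mathcal E_t(f)\quad\text{for all }t.$$

*In particular, ISS is $\alpha\mu$-reliable. Moreover,*

$$R_T\le\epsilon T_\epsilon+\alpha\mu\,\epsilon^{1-p}\mathcal E_T(f)+P+1. \tag{2}$$

*Proof.* Assume the event of Lemma 2, and let round $\tau$ be an error. It is not queried, so $\pi_\tau<1$. Since $\hat y_\tau\hat\Delta_\tau\ge0$, we have $|\hat\Delta_\tau-f(v_\tau)|\ge|f(v_\tau)|\ge\epsilon$. Hence $|\sum_sa_{\tau s}f(v_s)-f(v_\tau)|\ge|f(v_\tau)|/2$. Jensen's inequality and Lemma 1 give

$$\sum_{\text{errors }\tau\le t}|f(v_\tau)|^p\le2^{p+1}\Lambda\nu\,\mathcal E_t(f)=\alpha\mu\,\mathcal E_t(f). \tag{3}$$

Each term is at least $\epsilon^p$, which proves the first claim.

The regret is the expected sum of $|f(v_t)|$ over the rounds with $\hat y_tf(v_t)<0$. Rounds of margin below $\epsilon$ contribute at most $\epsilon T_\epsilon$, and queried rounds at most $P$. By (3), errors contribute at most $\epsilon^{1-p}\alpha\mu\,\mathcal E_T(f)$. The failure event of Lemma 2 contributes at most $1$. □

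## 4. INSTANCE OPTIMALITY

We now show that no reliable learner can use many fewer than $P$ labels.

### 4.1 Witnesses

A *witness* is a triple $(g,A,t)$ with the following properties. The function $g:V\to[0,1]$ vanishes outside $G_t$. The set $A\subseteq\{1,\dots,t\}$ satisfies $g(v_s)=1$ for all $s\in A$. Finally,

$$|A|>2^{p+1}\mu\,\mathcal E_t(g). \tag{4}$$

A witness describes many predictions that could be reversed cheaply at time $t$. Reversing them may be very expensive in later graphs.

A *packing* is a family of witnesses whose functions have pairwise disjoint supports. Their times may differ. The *value* of a packing is $\sum_j\min(|A_j|,\epsilon^{-2})$, and $D(\mathcal G,\mu)$ is the largest value of a packing. The indicator of $G_1$, with $A=\{1\}$ and $t=1$, is a witness, so $D\ge1$.

When $p=1$, we may assume that $g$ is an indicator. Indeed, $\mathcal E_t(g)=\int_0^1\mathcal E_t(\mathbb I[g>u])\,du$. Some level set therefore has no larger energy, and it contains the nodes of $A$ and lies in the support of $g$.

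### 4.2 Theoretical Analysis

The first lemma shows that packings force queries. The next two extract a packing from a run of ISS.

**Lemma 4** *$Q^*(\mathcal G,\mu)\ge D(\mathcal G,\mu)/96$. This also holds in the noise-free case.*

*Proof.* Fix a $\mu$-reliable clairvoyant learner and a witness $(g,A,t)$. Consider the targets $f_0\equiv-\epsilon$ and $f_1=-\epsilon+2\epsilon g$, with laws $\Pr_0$ and $\Pr_1$. In the noise-free case take $g$ to be an indicator, so that both targets are $\pm1$-valued.

Let $X$ count the queries to the support of $g$ up to the end of round $t$, and put $h=\min\big(|A|/2,\,1/(48\epsilon^2)\big)$. Let $F$ be the event that $X<h$ and that the learner predicts $-1$ in every round $s\in A$ in which it does not query $v_s$.

Under $f_1$, the event $F$ implies

$$M_t>|A|/2>2^p\mu\,\mathcal E_t(g)=\mu\,\epsilon^{-p}\mathcal E_t(f_1).$$

Thus $\Pr_1(F)\le1/8$.

Stop the learner at the end of round $t$, or earlier if it is about to make its $\lceil h\rceil$-th query to the support of $g$. The stopped transcript determines $F$. It contains fewer than $h$ labels from the support, and all other labels have the same law under both targets.

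If $\epsilon>1/2$, then $h<1$ and the two transcripts have the same law. If $\epsilon\le1/2$, each label from the support contributes Kullback–Leibler divergence at most $16\epsilon^2/3$, because its two success probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon$. By the chain rule, the total divergence is at most $1/8$. In both cases, Pinsker's inequality gives $\Pr_0(F)\le1/8+1/4$.

Since $\mathcal E_t(f_0)=0$, we have $\Pr_0(M_t=0)\ge7/8$. Under $f_0$, the events $M_t=0$ and $X<h$ together imply $F$. Therefore $\Pr_0(X\ge h)\ge1/2$, and

$$\mathbb E_0X\ge h/2\ge\min(|A|,\epsilon^{-2})/96.$$

The target $f_0$ is the same for all witnesses, and the supports in a packing are disjoint. Summing over a packing proves the lemma. □

After the last round, let $\ell'_e$ be the final length of $e$ if that length was ever doubled, and let $\ell'_e=0$ otherwise. Let $d_t$ be the shortest-path distance in $(G_t,\ell')$, possibly zero or infinite. These lengths do not depend on $t$. Hence $d_t\le d_s$ on the nodes of $G_s$ whenever $s\le t$.

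**Lemma 5** *The final lengths satisfy:*

*(a) $\nu\sum_ew_e(\ell'_e)^p\le2^pP$.*

*(b) If $\pi_t\ge1/N$, then $\pi(\{s<t:d_t(v_t,v_s)\le\rho_t/2\})<\kappa$.*

*Proof.* (a) Charge $\ell_e^p$ for each unit of load placed on $e$, where $\ell_e$ is the length at that moment. An iteration of round $t$ is charged

$$\sum_e\theta c_e\ell_e^p=\theta\rho^{p-1}\sum_s\beta_s\sum_{e\in\gamma_s}\ell_e\le\theta\rho^p\le\theta\pi_t .$$

The values of $\theta$ in a round sum to at most $1$, so the total charge is at most $P$. An edge with $\ell'_e>0$ received load $\nu w_e$ while its length was $\ell'_e/2$. It was therefore charged at least $\nu w_e(\ell'_e/2)^p$.

(b) In the last iteration of round $t$, each edge had length at most $\ell'_e+\ell_0$. A simple path has fewer than $N$ edges, and $N\ell_0\le1/(4N)\le\rho_t/4$ because $\rho_t\ge\pi_t$. In that iteration, the set in (b) was thus contained in $B(3\rho_t/4)$. This ball has mass below $\kappa$ by the choice of $\rho_t$. □

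**Lemma 6** *$P\le1024\Lambda^2D(\mathcal G,\mu)$.*

*Proof.* Since $D\ge1$, we may assume $P\ge2$.

*Choosing a scale.* Rounds with $\pi_t<1/N$ contribute at most $1\le P/2$. The remaining values of $\pi_t$ fall into $\Lambda$ dyadic ranges. So there are $q\le1$ and a set $C$ of rounds, each with $\pi_t\ge1/N$ and $q\le\pi_t<2q$, such that

$$P\le4\Lambda q|C|. \tag{5}$$

Put $\delta=q^{1/p}/(4\Lambda)$.

*Forming groups backward in time.* Start with $U=C$. In step $j$, let $t_j$ be the **latest** round in $U$, and let

$$U(r)=\{s\in U:d_{t_j}(v_{t_j},v_s)\le r\}.$$

There is $r_j\in\{0,2\delta,\dots,2(\Lambda-1)\delta\}$ with $|U(r_j+2\delta)|\le2|U(r_j)|$, since otherwise $|U|>2^\Lambda>N$. Set $A_j=U(r_j)$ and remove $U(r_j+2\delta)$ from $U$. Repeat until $U$ is empty. Then $\sum_j|A_j|\ge|C|/2$.

All rounds of $A_j$ are at most $t_j$, each has mass at least $q$, and $r_j\le\rho_{t_j}/2$. Lemma 5(b) gives

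$$|A_j|\le1+\kappa/q\le2\kappa/q. \tag{6}$$

*Disjoint supports.* For a node $u$ of $G_{t_j}$ define

$$g_j(u)=\max\Big(0,\;1-\frac1\delta\min_{s\in A_j}d_{t_j}(u,v_s)\Big),$$

and let $g_j=0$ elsewhere. Suppose that $u$ lies in the supports of $g_j$ and $g_k$, with $j<k$. Then $t_k<t_j$, and there are $s\in A_j$ and $s'\in A_k$ with

$$d_{t_j}(u,v_s)<\delta,\qquad d_{t_j}(u,v_{s'})\le d_{t_k}(u,v_{s'})<\delta .$$

It follows that $d_{t_j}(v_{t_j},v_{s'})<r_j+2\delta$. So $s'$ was removed in step $j$, a contradiction.

*Energy.* Across an edge $e$ of $G_{t_j}$, the function $g_j$ changes by at most $\ell'_e/\delta$. Each edge meets at most two supports. By Lemma 5(a) and (5),

$$\sum_j\mathcal E_{t_j}(g_j)\le\frac{2}{\delta^p}\cdot\frac{2^pP}{\nu}\le\frac{8\Lambda(8\Lambda)^p|C|}{\nu}=\frac{|C|}{4\cdot2^{p+1}\mu}.$$

Hence the groups that violate (4) have total size at most $|C|/4$. The other triples $(g_j,A_j,t_j)$ form a packing, and their groups have total size at least $|C|/4$.

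*Value.* By (6), $\min(|A_j|,\epsilon^{-2})\ge|A_j|\,q/(2\kappa\epsilon^2)=|A_j|\,q/(64\Lambda)$. The value of the packing is therefore at least $q|C|/(256\Lambda)$. By (5), this is at least $P/(1024\Lambda^2)$. □

**Theorem 7** *(Instance Optimality) For every growing graph $\mathcal G$ and all $\mu>0$, $\epsilon\in(0,1]$ and $p\ge1$, ISS is $\alpha\mu$-reliable, and its label complexity satisfies*

$$P\le10^5\,\Lambda^2\,Q^*(\mathcal G,\mu).$$

*Moreover, packings characterize the optimal label complexity:*

$$\frac{Q^*(\mathcal G,\alpha\mu)}{1024\Lambda^2}\le D(\mathcal G,\mu)\le96\,Q^*(\mathcal G,\mu).$$

*The same statements hold in the noise-free case.*

*Proof.* Lemmas 6 and 4 give $P\le1024\Lambda^2D\le1024\cdot96\,\Lambda^2Q^*(\mathcal G,\mu)$. Theorem 3 gives reliability. A clairvoyant learner can run ISS, so $Q^*(\mathcal G,\alpha\mu)\le P$. □

The factors do not depend on the edge weights or on $\epsilon$. Knowledge of the future, free choice of nodes, adaptation to observed labels and unlimited computation together improve the trade-off by only polylogarithmic factors.

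The learner can also be given a label budget in place of $\mu$.

**Corollary 8** *(Label Budget) Fix a constant $c$. Given $Q$, there is an inductive learner with label complexity $O(\Lambda^3Q)$ and the following guarantee. For every $\mu\in[N^{-c},N^c]$ with $Q^*(\mathcal G,\mu)\le Q$, with probability $1-O(\Lambda/N^2)$ it satisfies $M_t\le4\alpha\mu\,\epsilon^{-p}\mathcal E_t(f)$ for all $t$.*

*Proof.* Run a copy of ISS for each power of two in $[N^{-c},2N^c]$. Halt a copy when the sum of its query probabilities is about to exceed $10^5\Lambda^2Q$. Query whenever a running copy does, and predict with the running copy that has the smallest parameter. Since $Q^*$ is nonincreasing in $\mu$, Theorem 7 shows that the copy with parameter in $[\mu,2\mu)$ never halts. Sum the bounds of Theorem 3 over this copy and the smaller ones. □

Arbitrary label sequences are covered too. In round $t$, attach a new leaf to $v_t$ by an edge of weight $\lambda$, and present the leaf. Any fixed sequence $y_1,\dots,y_T$ is a noise-free labeling of the leaves. With $N$ doubled, Theorem 7 then applies to mistake bounds proportional to

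$$\min_{f:V\to\{\pm1\}}\Big(\Phi_t(f)+\lambda\,|\{s\le t:f(v_s)\ne y_s\}|\Big).$$

## 5. LOW-RANK STRUCTURE

The analysis of SSLGC assumes that the target is linear in a $d$-dimensional spectral embedding, and its label bound is vacuous at full rank [10]. Under random arrivals, ISS obtains a bound linear in $d$ without this assumption and without the graph in advance.

Take $p=2$. Let $v_1,\dots,v_T$ be a uniformly random ordering of the nodes of an arbitrary weighted graph, and let $G_t$ be induced by $V_t=\{v_1,\dots,v_t\}$. This includes i.i.d. points joined by pairwise similarity weights. Let $n_t(\sigma)$ count the eigenvalues of $\mathbf L_t$ that are at most $\sigma$.

We use the matrix Bernstein inequality [22]. If $\mathbf Y_i$ are independent, symmetric, mean-zero $t\times t$ matrices with $\|\mathbf Y_i\|\le\eta$ and $\|\sum_i\mathbb E\mathbf Y_i^2\|\le\eta$, then

$$\Pr\Big(\big\|\textstyle\sum_i\mathbf Y_i\big\|\ge u\Big)\le2t\exp\Big(-\frac{u^2}{2\eta+2\eta u/3}\Big). \tag{7}$$

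**Theorem 9** *(Spectral Bound) Let $\sigma>0$, and suppose that $\mathbb E\,n_t(\sigma)\le d$ for all $t$. With $\mu=250\Lambda/\sigma$, ISS satisfies*

$$\mathbb EP=O\Big(\frac{d\Lambda^4}{\epsilon^2}\Big),\qquad \mathbb ER_T\le\epsilon T_\epsilon+O\Big(\frac{\Lambda^5f^\top\mathbf L_Tf}{\sigma\epsilon}+\frac{d\Lambda^4}{\epsilon^2}\Big).$$

*Proof.* Let $W$ be the largest number of witnesses in a packing. By Lemma 6 and (2), it suffices to prove $\mathbb EW=O(d\Lambda^2)$. Each node is presented once, so every witness satisfies

$$8\mu\,g^\top\mathbf L_tg<\|g\|^2. \tag{8}$$

Put $\mathbf K_t=(\mathbf I+8\mu\mathbf L_t)^{-1}$ and $\eta=1/(1000\Lambda)$. Call $v\in V_t$ *heavy* at time $t$ if $\mathbf K_t(v,v)>\eta$, and *light* otherwise. We have

$$\mathbf K_t(v,v)=\max_{x\ne0}\frac{x(v)^2}{\|x\|^2+8\mu\,x^\top\mathbf L_tx}.$$

Restricting $x$ to earlier nodes cannot increase the denominator. So a node that is light on arrival stays light.

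*Heavy nodes.* Let $\mathbf H_t$ project onto the eigenvectors of $\mathbf L_t$ with eigenvalue at most $\sigma$. Then $\mathbf K_t\preceq\mathbf H_t+(\eta/2)\mathbf I$, so at most $2n_t(\sigma)/\eta$ nodes are heavy at time $t$. Given $V_t$, the node $v_t$ is uniform in $V_t$. The expected number of nodes that are heavy on arrival is thus at most $\sum_t2d/(\eta t)=O(d\Lambda^2)$. Each lies in at most one support of a packing.

*Light nodes.* Fix $t$, condition on $V_t$, and let $t'>t/2$ be the largest power of two not exceeding $t$. For light $v$ put $\mathbf X_v=\mathbf K_t^{1/2}\mathbf e_v\mathbf e_v^\top\mathbf K_t^{1/2}$, where $\mathbf e_v$ is a coordinate vector. For heavy $v$ put $\mathbf X_v=\mathbf 0$. Then $\|\mathbf X_v\|\le\eta$ and $\sum_v\mathbf X_v\preceq\mathbf I$. We claim that

$$\Big\|\sum_{v\in V_{t'}}\mathbf X_v-\frac{t'}{t}\sum_{v\in V_t}\mathbf X_v\Big\|\le\frac18 \tag{9}$$

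with high probability. If nodes joined $V_{t'}$ independently with probability $t'/t$, then by (7) the failure probability would be at most $2te^{-7\Lambda}$. Such a sample has size exactly $t'$ with probability at least $1/(t+1)$, and it is then uniform. Hence (9) holds for all $t$ except with probability $4N^{-4}$. Since $W\le N$, this exception adds at most $1$ to $\mathbb EW$.

Assume (9), and let $(g,A,t)$ be a witness supported on nodes that were light on arrival. Let $g'$ be the restriction of $g$ to $V_{t'}$. Applying (9) to the vector $\mathbf K_t^{-1/2}g$ and using (8) gives

$$\|g'\|^2\ge\tfrac12\|g\|^2-\tfrac18\,g^\top\mathbf K_t^{-1}g\ge\tfrac14\|g\|^2 .$$

Therefore $g'^\top\mathbf L_{t'}g'\le g^\top\mathbf L_tg\le\|g'\|^2/(2\mu)$.

In a packing, the functions $g'$ that share a value of $t'$ have disjoint supports. Each edge meets at most two of these supports, so the Rayleigh quotient on their span is at most $1/\mu\le\sigma$ (as in [17, Lemma 2.1]). There are thus at most $n_{t'}(\sigma)$ such functions. Summing over the at most $\Lambda$ values of $t'$ gives at most $d\Lambda$ further witnesses in expectation. □

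## 6. LOWER BOUNDS

The two theorems of this section concern the noise-free case.

### 6.1 A Logarithmic Loss

**Theorem 10** *Let $a\ge2$, let $R>2a$ be an integer, and let $k\ge1$. There is a growing graph with $T=R+\dots+R^k$ rounds on which a clairvoyant learner achieves $M_t\le\Phi_t$ with one query. On this graph, every inductive learner that achieves $M_t\le a\Phi_t$ with probability at least $7/8$, for each labeling and each $t$, has label complexity at least $3k/4$.*

*Proof.* The graph is a fixed path $u_1,\dots,u_k$, in which the edge $u_iu_{i+1}$ has weight $R+\dots+R^i\le2R^i$. Phase $i$ presents $u_i$ exactly $R^i$ times.

The clairvoyant learner queries $u_k$ at the start and always predicts its label. If $u_i$ is the last node with a different label, then the edge $u_iu_{i+1}$ is cut, and its weight bounds the number of errors.

For an inductive learner, compare the labeling that is $-1$ everywhere with the one that is $+1$ exactly on $u_i,\dots,u_k$. The latter has $a\Phi_t<R^i$. Consider the event that the learner makes no query in phase $i$ and predicts $-1$ throughout that phase. It has the same probability under both labelings, and this probability is at most $1/8$. Under the constant labeling there are no errors with probability at least $7/8$. So phase $i$ contains a query with probability at least $3/4$. □

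For polylogarithmic $a$, this gives a loss of $\Omega(\log T/\log\log T)$ in labels.

### 6.2 Additive Terms

One might hope to compete with bounds of the form $2\mu\Phi_t+b$. The next theorem shows that not knowing the future turns the additive term $b$ into $b\,\Phi_t$, and that this is tight up to polylogarithmic factors.

**Theorem 11** *(Price of an Additive Term)*

*(a) Let every $G_t$ be connected, with weights at least $1$. Suppose that a clairvoyant learner with label complexity $Q$ achieves $M_t\le2\mu\Phi_t+b$ with probability at least $7/8$, for each labeling and each $t$. Then ISS with parameter $\mu+b$ has label complexity $O(\Lambda^2(Q+1))$. With probability at least $1-N^{-2}$, it satisfies $M_t=O(\Lambda^3(\mu+b)\Phi_t)$ for all $t$.*

*(b) Let $b\ge2$, $k\ge1$ and $J\ge2k$ be integers. There is a random labeled growing graph, connected and unweighted, with $T=(2J+1)b$ and $\mathbb E\Phi_T=k$, that has two properties:*

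- *A clairvoyant learner achieves $M_t\le3\Phi_t+b$ for all labelings and all $t$, using $k+1$ queries on average.*
- *Every inductive learner with at most $J/2$ expected queries makes at least $bk/2$ expected errors.*

*Proof.* (a) The error bound is Theorem 3. For the labels, take a packing for the parameter $\mu+b$ that consists of indicators. By disjointness, at most one witness $(g,A,t)$ has $g=1$ on all of $G_t$. Every other witness has $\mathcal E_t(g)\ge1$, and hence $|A|>4\mu\,\mathcal E_t(g)+4b$.

Let $F$ be the event that the support of $g$ is not queried by the end of round $t$ and that at most $b$ rounds of $A$ are predicted $+1$. Under the labeling $2g-1$, whose cut size is $\mathcal E_t(g)$, this event violates the assumed bound. So it has probability at most $1/8$, and it has the same probability under the constant labeling $-1$. Under the constant labeling, $M_t\le b$ with probability at least $7/8$. The support is therefore queried with probability at least $3/4$. Thus $D\le4Q/3+1$, and Lemma 6 applies.

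(b) Nodes are presented as they arrive. First comes a clique of $b$ *core* nodes, followed by $J$ phases. Each phase has two parts:

1. A new clique of $b$ nodes, called a *block*, arrives. Its first node is joined to the first core node.
2. Then $b$ new core nodes arrive. Each is joined to all earlier core nodes and, unless the block is *special*, to all nodes of the block.

Blocks are special independently with probability $k/J$. Special blocks are labeled $-1$ and all other nodes $+1$. Thus $\Phi_T$ is the number of special blocks.

The clairvoyant learner queries the first node of each special block and copies its label within that block. Elsewhere it copies the label of the first core node, which it also queries. Take any labeling, and let the core have $c$ nodes at time $t$. Errors in special blocks are bounded by the cut edges inside them. For the other errors there are two cases.

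- If the core has both labels, it contains at least $c-1$ cut edges. There are at most $c$ block nodes, so these errors number at most $2c-1\le3(c-1)$.
- If the core has one label, every misclassified node outside the special blocks and the latest block has a cut edge to the core.

In both cases $M_t\le3\Phi_t+b$.

Until an inductive learner queries a block or the block ends, its view is independent of whether that block is special. If it makes no query in the block, each of its $b$ predictions there is wrong with probability at least $k/J$. In expectation at least $J/2$ blocks receive no query, which gives $bk/2$ errors. □

Take $b=k$ and $J=k^2$. The clairvoyant learner then has $O(T^{1/3})$ queries and errors, while every inductive learner has $\Omega(T^{2/3})$ of one or the other.

## 7. CONCLUSIONS

We gave an inductive selective sampler that is near-optimal on every growing graph, for error bounds proportional to cut size or energy. The optimal label complexity is characterized by packings of regions that were cheap to relabel at some time. Under random arrivals it is bounded by the number of small Laplacian eigenvalues.

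Three questions remain open. The loss in labels lies between $\log N/\log\log N$ and $\log^2N$. Our guarantees assume that the graph does not react to the learner's coins or to the label noise. Finally, ISS runs in polynomial time but not in nearly linear time, and we have not evaluated it experimentally.
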